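# A Short Construction of Smooth Compactly Supported Orthonormal Wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Daubechies' theorem that compactly supported orthonormal wavelets exist with arbitrarily high regularity, the regularity growing linearly with the support width. The proof rests on one inequality, which compares the filter with a real power of the cosine. The infinite product then telescopes, and the optimal pointwise decay of the Fourier transform of the scaling function follows for all orders $N\ge2$ at once, without case distinctions or numerical checks.

## 1. Introduction

An orthonormal wavelet is a function $\psi$ whose dilates and translates

$$\psi_{jk}(x)=2^{-j/2}\psi(2^{-j}x-k),\qquad j,k\in\mathbb Z, \tag{1.1}$$

form an orthonormal basis of $L^2(\mathbb R)$. The oldest example, due to Haar, has compact support but is discontinuous. In 1988 I. Daubechies [1] showed that compact support is compatible with any finite degree of smoothness. For each integer $N\ge2$ she constructed a real orthonormal wavelet $\psi$, arising from a multiresolution analysis with scaling function $\phi$, such that

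$$\operatorname{supp}\psi\subset[1-N,N],\qquad \int x^l\psi(x)\,dx=0\quad(0\le l<N),\qquad \phi,\psi\in C^{\lambda N}, \tag{1.2}$$

where $\lambda>0$ does not depend on $N$.

The hard part of this theorem is the linear growth of the regularity. One has to estimate an infinite product of dilates of a trigonometric polynomial $m_0$. In the proofs known to us ([1]–[5]), this is done by distinguishing ranges of the frequency and following how the doubling map moves between them. We replace that analysis by the single inequality

$$|m_0(\xi)|\le \left|m_0\left(\tfrac23\pi\right)\right|\,\left|2\cos\tfrac12\xi\right|^{a},\qquad\xi\in\mathbb R, \tag{1.3}$$

valid for Daubechies' filters with a suitable *real* $a=a_N>0$. It expresses the fact that a concave function lies below its tangent. Since dyadic products of cosines telescope, (1.3) gives the decay of the infinite product immediately. We obtain (1.2) for every $N\ge 2$, and more precisely

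$$\phi,\psi\in C^\alpha\quad\text{for } 0\le\alpha<\mu(N-1),\qquad \mu=1-\frac{\log3}{2\log2}=0.2075\ldots. \tag{1.4}$$

The slope $\mu$ is optimal and is already known [4], [5]; our contribution is the proof. We use only elementary Fourier analysis and Hilbert space theory, and assume no result about wavelets. We do not treat the side results of [1]: the classification of filters, the lack of symmetry, the convergence of the graphical algorithm, and the finer exponents tabulated for $N\le10$.

Section 2 reviews filters and the earlier estimates. In Section 3 we show that a bound of type (1.3) turns a filter into a wavelet basis; this contains the general criterion [1, Theorem 3.6]. In Section 4 we prove (1.3) and complete the construction.

## 2. Filters and Multiresolution Analysis

**2.A. Notation, and the splitting lemma.** We write $\hat f(\xi)=\int e^{ix\xi}f(x)\,dx$, so that $\langle f,g\rangle=\int f\bar g=(2\pi)^{-1}\int\hat f\,\overline{\hat g}$. The notation (1.1) is used for any function. We say that $f\in C^\alpha$ if $f$ has $\lfloor\alpha\rfloor$ continuous derivatives, the last being Hölder of order $\alpha-\lfloor\alpha\rfloor$. By Fourier inversion and the inequality $|e^{it}-1|\le2|t|^\beta$, $0\le\beta\le1$, this holds whenever

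$$\int|\hat f(\xi)|(1+|\xi|)^\alpha\,d\xi<\infty. \tag{2.1}$$

A *filter* is a function $m_0(\xi)=2^{-1/2}\sum_nh(n)e^{in\xi}$, with real $h(n)$ and $\sum_n|h(n)||n|^\varepsilon<\infty$ for some $\varepsilon\in(0,1]$, such that

$$m_0(0)=1,\qquad |m_0(\xi)|^2+|m_0(\xi+\pi)|^2=1. \tag{2.2}$$

In particular $|m_0|\le1$. We put

$$m_1(\xi)=-e^{i\xi}\,\overline{m_0(\xi+\pi)},\qquad \Pi_n(\xi)=\prod_{j=1}^nm_0(2^{-j}\xi).$$

Since $|m_0(\xi)-1|\le C|\xi|^\varepsilon$, the $\Pi_n$ converge locally uniformly. We define

$$\hat\phi(\xi)=\lim_{n\to\infty}\Pi_n(\xi),\qquad \hat\psi(\xi)=m_1(\tfrac12\xi)\,\hat\phi(\tfrac12\xi). \tag{2.3}$$

Then $\hat\phi$ is continuous, $|\hat\phi|\le1=\hat\phi(0)$, and $\hat\phi(\xi)=m_0(\frac12\xi)\hat\phi(\frac12\xi)$.

We say that $\phi$ *generates a multiresolution analysis* if the $\phi_{0k}$ are orthonormal and the spaces $V_j=\overline{\operatorname{span}}\{\phi_{jk};\,k\in\mathbb Z\}$ satisfy $V_j\subset V_{j-1}$, with trivial intersection and dense union.

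The following lemma is standard (see [2]). It will be used twice.

**LEMMA 2.1.** *Let $m_0$ be a filter, and let $u\in L^2(\mathbb R)$ have orthonormal integer translates. Define $v^0,v^1$ by $\hat v^r(\xi)=m_r(\frac12\xi)\hat u(\frac12\xi)$. Then the integer translates of $v^0$ and $v^1$ together form an orthonormal basis of $\overline{\operatorname{span}}\{u_{-1,n};\,n\in\mathbb Z\}$.*

*Proof:* The assignment $e^{in\xi}\mapsto u_{-1,n}$ defines a unitary map from $L^2([0,2\pi],d\xi/2\pi)$ onto this span. Taking Fourier transforms shows that it sends $\sqrt2\,m_r(\xi)e^{2ik\xi}$ to $v^r_{0k}$. It therefore suffices to show that the former functions are an orthonormal basis.

The unitary map $F\mapsto2^{-1/2}(F(\xi),F(\xi+\pi))$ onto $L^2([0,\pi],d\xi/\pi;\mathbb C^2)$ turns them into

$$e^{2ik\xi}\,\big(m_r(\xi),\,m_r(\xi+\pi)\big),\qquad k\in\mathbb Z,\ r=0,1.$$

For each $\xi$, the two vectors $(m_r(\xi),m_r(\xi+\pi))$ are an orthonormal basis of $\mathbb C^2$, by (2.2) and the definition of $m_1$. Since the $e^{2ik\xi}$ are an orthonormal basis of $L^2([0,\pi],d\xi/\pi)$, the lemma follows. ∎

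**2.B. Earlier estimates of the infinite product.** Daubechies' filter of order $N$ satisfies

$$|m_0(\xi)|^2=(\cos\tfrac12\xi)^{2N}P_N(\sin^2\tfrac12\xi),\qquad P_N(y)=\sum_{k=0}^{N-1}\binom{N-1+k}{k}y^k.$$

The usual method, credited in [1] to P. Tchamitchian, telescopes all $N$ cosine factors and then estimates the rest. Bounding $P_N$ by its maximum yields only logarithmic growth of the regularity. In [1] the product $P_N(y)P_N(4y(1-y))$ is therefore estimated on three ranges of $y$, with a separate argument for $N\le16$.

Y. Meyer [3] starts from an integral formula for $|m_0|^2$, which we also use. He majorizes the filter by a high power of a fixed, piecewise defined function, whose dyadic products must then be estimated. The optimal slope is due to H. Volkmer [4] and to A. Cohen and J.-P. Conze [5]; see [6] for refinements. The optimal pointwise decay for each $N$ is obtained in [5] and [2, Section 7.1] from the two inequalities

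$$P_N(y)\le P_N(\tfrac34)\quad(0\le y\le\tfrac34),\qquad P_N(y)P_N(4y(1-y))\le P_N(\tfrac34)^2\quad(\tfrac34\le y\le1).$$

The second takes a lengthy verification, after which the factors of the product have to be grouped into singles and pairs.

Our proof telescopes only *part* of the zero of $m_0$ at $\pi$. The part left over damps the filter enough to put the maximum of the remaining factor at $\frac23\pi$, a periodic point of the doubling map. No grouping is then needed.

This device has precedents. D. J. Newman and M. Slater [7] proved Gelfond's bound for $\prod_j|\sin2^jx|$ by sharing fractional powers between neighboring factors; see the account in [8]. Such arguments are instances of the coboundary method of ergodic optimization (see [9]). Fractional powers of the cosine are also factored out of filters by M. Unser and T. Blu [10]. We have not found (1.3), or its derivation from concavity, in the literature. The rest of our argument is an arrangement of standard ideas from [1]–[3] and [11].

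## 3. From a Filter to an Orthonormal Basis

Throughout this section $m_0$ is a filter such that, for some real $a>0$ and $s>1$,

$$|m_0(\xi)|\le2^{-s}\left|2\cos\tfrac12\xi\right|^a,\qquad\xi\in\mathbb R. \tag{3.1}$$

**3.A. Decay.**

**LEMMA 3.1.** *There is a constant $C$, independent of $n$, such that*

$$|\Pi_n(\xi)|\le C(1+|\xi|)^{-s}\quad\text{for}\quad|\xi|\le2^n\pi. \tag{3.2}$$

*Proof:* For $|\xi|\le\pi$, use $|m_0|\le1$. Otherwise choose $l\le n$ with $2^{l-1}\pi<|\xi|\le2^l\pi$. Apply (3.1) to the first $l$ factors, and bound the others by $1$. Since $2\cos t=\sin2t/\sin t$, and $\frac14\pi<2^{-l-1}|\xi|\le\frac12\pi$, we get

$$|\Pi_n(\xi)|\le2^{-ls}\left|\frac{\sin\frac12\xi}{\sin(2^{-l-1}\xi)}\right|^a\le2^{a/2}\left(\frac\pi{|\xi|}\right)^s.\qquad∎$$

**3.B. Orthonormality and completeness.**

**THEOREM 3.2.** *Let $m_0$ be a filter satisfying (3.1) with $a>0$ and $s>1$. Then (2.3) defines real continuous functions $\phi,\psi\in L^2(\mathbb R)$, with*

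$$|\hat\phi(\xi)|+|\hat\psi(\xi)|\le C(1+|\xi|)^{-s}. \tag{3.3}$$

*The function $\phi$ generates a multiresolution analysis, and the $\psi_{jk}$ form an orthonormal basis of $L^2(\mathbb R)$.*

*Proof:* 1. Letting $n\to\infty$ in (3.2) gives (3.3). Thus $\hat\phi,\hat\psi\in L^1\cap L^2$, and $\phi,\psi$ are continuous and square integrable. They are real because $m_r(-\xi)=\overline{m_r(\xi)}$.

2. Following Mallat [11], define $u^n$ by $\hat u^n=\Pi_n\,\chi_{[-2^n\pi,2^n\pi]}$, with $\Pi_0=1$. The integer translates of $u^0$ are orthonormal, by Plancherel's theorem. Since $\hat u^{n+1}(\xi)=m_0(\frac12\xi)\hat u^n(\frac12\xi)$, Lemma 2.1 shows that the same holds for every $u^n$. By (3.2) and dominated convergence, $u^n\to\phi$ in $L^2$. Hence the $\phi_{0k}$ are orthonormal.

3. Apply Lemma 2.1 to $u=\phi$, for which $v^0=\phi$ and $v^1=\psi$. After rescaling, we find that $V_j\subset V_{j-1}$, and that $\{\psi_{jk};\,k\in\mathbb Z\}$ is an orthonormal basis of $V_{j-1}\ominus V_j$. Let $E_j$ be the orthogonal projection onto $V_j$. All remaining assertions follow once we show that, for every $f\in L^2(\mathbb R)$,

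$$\lim_{j\to+\infty}\|E_jf\|=0,\qquad\lim_{j\to-\infty}\|E_jf\|=\|f\|. \tag{3.4}$$

Indeed, the $E_j$ then tend strongly to $0$ and to the identity, respectively, so that $f=\sum_j(E_{j-1}-E_j)f$.

4. By density, we may assume that $\hat f$ is bounded and compactly supported. By Plancherel's theorem, $2^{j/2}\langle f,\phi_{jk}\rangle$ is the $k$-th Fourier coefficient of the periodic function

$$F_j(\eta)=\sum_{l\in\mathbb Z}\hat f\big(2^{-j}(\eta+2\pi l)\big)\,\overline{\hat\phi(\eta+2\pi l)}.$$

Therefore

$$\|E_jf\|^2=\frac{2^{-j}}{2\pi}\int_{-\pi}^{\pi}|F_j(\eta)|^2\,d\eta.$$

Since $s>1$, (3.3) bounds $F_j$ uniformly in $j$ and $\eta$. This gives the first limit in (3.4). For $j$ sufficiently negative, $\hat f(2^{-j}\,\cdot)$ is supported in $(-\pi,\pi)$, and only $l=0$ contributes to the integral. Hence

$$\|E_jf\|^2=\frac1{2\pi}\int|\hat f(\xi)|^2\,|\hat\phi(2^j\xi)|^2\,d\xi\longrightarrow\|f\|^2\quad\text{as } j\to-\infty.\qquad∎$$

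*Remark.* Theorem 3.6 of [1] concerns filters $m_0(\xi)=[\frac12(1+e^{i\xi})]^N\mathcal F(\xi)$ with $\sup|\mathcal F|<2^{N-1}$. It is the special case $a=N$, $s=N-\log_2\sup|\mathcal F|$. Its summability hypothesis on the coefficients of $\mathcal F$ is not needed.

## 4. Wavelets with Compact Support

Fix $N\ge2$ and let

$$B(p)=c\int_0^p[t(1-t)]^{N-1}\,dt, \tag{4.1}$$

with $c$ chosen so that $B(1)=1$. This is a polynomial of degree $2N-1$. It is positive on $(0,1]$, and it is $O(p^N)$ at $0$. The symmetry $t\mapsto1-t$ gives

$$B(p)+B(1-p)=1,\qquad\text{and in particular } B(\tfrac12)=\tfrac12. \tag{4.2}$$

We shall choose $m_0$ with $|m_0(\xi)|^2=B(\cos^2\frac12\xi)$. This is Meyer's formula for Daubechies' filter [1, (4.22)], written in the variable $p=\cos^2\frac12\xi$.

**4.A. The basic inequality.**

**LEMMA 4.1.** *There exists $a>0$ such that*

$$B(p)\le B(\tfrac14)\,(4p)^a\quad\text{for}\quad0\le p\le1. \tag{4.3}$$

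*Moreover,*

$$B(\tfrac14)\le\tfrac14\left(\tfrac34\right)^{N-1}. \tag{4.4}$$

*Proof:* 1. For $0<p<1$, the substitution $t=pu$ in (4.1) gives

$$\frac{B(p)}{pB'(p)}=\int_0^1u^{N-1}\left(\frac{1-pu}{1-p}\right)^{N-1}du.$$

The integrand increases with $p$, since $(1-pu)/(1-p)=u+(1-u)/(1-p)$. Thus $pB'(p)/B(p)$ is positive and decreasing; in other words, $\log B$ is an increasing concave function of $\log p$. It lies below its tangent at $p=\frac14$. This is (4.3), with $a$ the slope of that tangent. The endpoints follow by continuity.

2. For $0\le t\le\frac12$ we have $\frac t2(1-\frac t2)\le\frac34t(1-t)$. Hence

$$B(\tfrac14)=\frac c2\int_0^{1/2}\left[\tfrac t2\left(1-\tfrac t2\right)\right]^{N-1}dt\le\tfrac12\left(\tfrac34\right)^{N-1}B(\tfrac12)=\tfrac14\left(\tfrac34\right)^{N-1}.\qquad∎$$

**4.B. Extracting the square root.** We need a special case of the Fejér–Riesz lemma, and include the classical argument.

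**LEMMA 4.2.** *There is a filter $m_0$ such that*

$$m_0(\xi)=2^{-1/2}\sum_{n=0}^{2N-1}h(n)e^{in\xi},\qquad|m_0(\xi)|^2=B(\cos^2\tfrac12\xi). \tag{4.5}$$

*Proof:* Put $\rho(z)=\frac14(2+z+z^{-1})$, so that $\rho(e^{i\xi})=\cos^2\frac12\xi$. Write each of the $2N-1$ roots of $B$ as $\rho(w)$, as follows. For the root $0$, take $w=-1$. Every other root lies outside $[0,1]$, and so has exactly one preimage $w$ with $0<|w|<1$. The resulting list of $w$'s, with multiplicities, is invariant under conjugation. Since $B(1)=1$,

$$B(\rho(z))=\prod_w\frac{\rho(z)-\rho(w)}{1-\rho(w)}=\prod_w\frac{(1-wz)(1-wz^{-1})}{(1-w)^2}.$$

Thus $m_0(\xi)=\prod_w(1-we^{i\xi})/(1-w)$ has real coefficients, $m_0(0)=1$, and $|m_0(\xi)|^2=m_0(\xi)m_0(-\xi)=B(\cos^2\frac12\xi)$. Finally, (2.2) follows from (4.2). ∎

**4.C. The main theorem.**

**THEOREM 4.3.** *Let $N\ge2$, let $m_0$ be any filter satisfying (4.5), and put $s_N=-\frac12\log_2B(\frac14)$. Then (2.3) defines real continuous functions $\phi,\psi$ with the following properties:*

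(i) *$\phi$ generates a multiresolution analysis, and the $\psi_{jk}$ form an orthonormal basis of $L^2(\mathbb R)$;*

(ii) *$|\hat\phi(\xi)|+|\hat\psi(\xi)|\le C_N(1+|\xi|)^{-s_N}$, and $s_N\ge1+\mu(N-1)$, with $\mu$ as in (1.4). Hence $\phi,\psi$ satisfy (2.1) and belong to $C^\alpha$ for $0\le\alpha<s_N-1$. In particular, $\phi,\psi\in C^{N/10}$;*

(iii) *$\operatorname{supp}\phi\subset[0,2N-1]$ and $\operatorname{supp}\psi\subset[1-N,N]$;*

(iv) *$\int x^l\psi(x)\,dx=0$ for $0\le l<N$.*

*Proof:* 1. Take $p=\cos^2\frac12\xi$ in (4.3) and extract square roots. This gives (1.3), that is, (3.1) with $s=s_N$. By (4.4), $s_N\ge1+\mu(N-1)>1$. Theorem 3.2 now gives (i) and (ii); note that $\mu(N-1)\ge\frac12\mu N>N/10$.

2. By (4.5), $\Pi_n(\xi)$ is a finite sum $\sum_\nu c_\nu e^{ix_\nu\xi}$ with all $x_\nu\in[0,2N-1]$. If $f\in C_0^\infty(\mathbb R)$ vanishes on this interval, then

$$\frac1{2\pi}\int\Pi_n(\xi)\,\overline{\hat f(\xi)}\,d\xi=\sum_\nu c_\nu\overline{f(x_\nu)}=0.$$

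Since $|\Pi_n|\le1$, dominated convergence gives $\langle\phi,f\rangle=0$. Thus $\operatorname{supp}\phi\subset[0,2N-1]$. By (2.3),

$$\psi(x)=\sqrt2\sum_{n=2-2N}^{1}(-1)^nh(1-n)\,\phi(2x-n),$$

so $\operatorname{supp}\psi\subset[1-N,N]$.

3. By (iii), $\hat\psi$ is smooth. Moreover,

$$|\hat\psi(\xi)|\le|m_0(\tfrac12\xi+\pi)|=B(\sin^2\tfrac14\xi)^{1/2}=O(|\xi|^N).$$

The derivatives of $\hat\psi$ of order less than $N$ therefore vanish at $0$, which is (iv). ∎

**EXAMPLE 4.4.** For $N=2$ we have $B(p)=3p^2-2p^3$, and the $w$'s are $-1,-1,2-\sqrt3$. They give the four-coefficient filter of [1]. Inequality (4.3) reads

$$3p^2-2p^3\le\tfrac5{32}(4p)^{9/5}.$$

Thus $a=\frac95$, slightly less than the order $2$ of the zero of $m_0$ at $\pi$, and $s_2=\frac12\log_2\frac{32}5=1.339\ldots$.

*Remarks.* 1. Nothing is lost in (1.3): the exponent $s_N$ is the best possible for $\hat\phi$. Indeed, $\cos^2(2^j\pi/3)=\frac14$ for all $j\ge0$, so

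$$\left|\hat\phi\left(2^n\cdot\tfrac23\pi\right)\right|=2^{-ns_N}\left|\hat\phi\left(\tfrac23\pi\right)\right|.$$

The last factor is not zero, because the product (2.3) converges absolutely and $m_0$ has no zero in $(-\pi,\pi)$. We have thus recovered the sharp decay rate of [5].

2. A compactly supported $C^\alpha$ function has Fourier transform $O(|\xi|^{-\alpha})$. By Remark 1 and (ii), the Hölder exponent of $\phi$ therefore lies between $s_N-1$ and $s_N$. By (4.1), $B(\frac14)^{1/N}$ tends, as $N\to\infty$, to the ratio of the maxima of $t(1-t)$ on $[0,\frac14]$ and on $[0,1]$, which is $\frac34$. Hence $s_N/N\to\mu$, and the slope in (1.4) cannot be improved. In particular, the larger slope reported in a remark of [1, subsection 4C] is not attainable.
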